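# The vanishing-noise limit of the classical logit dynamic: non-existence for generic continuous kernels, existence for generic symmetric ones, and equilibrium selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rational logit dynamic on a continuous action space is known to have a vanishing-noise limit when the utility is positive. We show that the classical logit dynamic typically has none. For any fixed initial condition and a Baire-generic positive continuous utility kernel, the solution has no weak limit at any positive time as the noise vanishes. On a given compact interval of positive times, this failure holds for an open dense set of kernels. The same is true for the logit functions $\exp(z^a)$, $a>0$, and for the rational logit dynamic when its shape parameter and noise vanish together along a continuous curve. For a nonempty open set of kernels, even the long-run outcome keeps switching as the noise decreases. In contrast, for a generic symmetric kernel the limit exists uniformly in time, is common to all these logit functions, and tends to a Nash equilibrium. We also show that a fixed nondecreasing, locally Lipschitz logit function has a vanishing-noise limit for every positive continuous kernel if and only if it is regularly varying.

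## 1 Introduction

### 1.1 Research Background

Evolutionary game models describe how the actions in a large population change as individuals revise their decisions. The best-response dynamic [1] assumes that each revision is exactly optimal. It is a differential inclusion, and it does not say what happens when several actions are tied. The usual remedy is to add noise. On a continuous action space $\Omega$, this leads to the following equation for a time-dependent probability measure $\mu$:

$$\frac{d\mu}{dt}=\nu-\mu,\qquad \nu(t,dx)=\frac{\phi_\eta(U(x;\mu))\,dx}{\int_\Omega\phi_\eta(U(y;\mu))\,dy}.\tag{1}$$

Here, $U$ is the utility, $\eta>0$ is the noise intensity, and $\phi_\eta$ is the logit function. The classical logit dynamic [2,3] has $\phi_\eta(u)=\exp(u/\eta)$. Its solution is unique for each $\eta$. Since the noise is rarely known precisely, one would like this solution to settle down as $\eta\to+0$.

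Lahkar et al. [4] and Yoshioka [5] found that small-noise equilibria depend on the logit function. Yoshioka et al. [6] then studied time-dependent solutions of the rational logit dynamic, where $\phi_\eta(u)=e_\kappa(u/\eta)$ and

$$e_\kappa(z)=\left(\kappa z+\sqrt{\kappa^2z^2+1}\right)^{1/\kappa},\qquad e_0(z)=\exp(z).\tag{2}$$

For $\kappa\in(0,1]$ and positive utilities, they proved convergence on bounded time intervals to the solution of (1) with the logit function $u^{1/\kappa}$. They conjectured that only the growth of the logit function at infinity matters in this limit, and they asked about faster growth such as $\exp(z^2)$. Their result does not cover the classical case $\kappa=0$. There, compactness yields best-response paths along subsequences, but does not tell whether the noise selects one of them.

Several results suggest that it might. The principal branch of logit equilibria has a limit in generic finite games [7], and best-response paths are almost always unique in generic finite multi-player potential games [8]. There are also warnings. Gibbs measures of specially designed energies need not converge at zero temperature [9]. Drivas and Mailybaev [10] showed that regularizations of a differential equation with an isolated singularity can have different limits along different subsequences. To our knowledge, it has remained open which behavior is typical for (1).

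### 1.2 Objectives and Contributions

The objective of this study is to decide whether the vanishing-noise limit of (1) exists. We consider utilities given by positive continuous kernels and an arbitrary fixed initial condition. Our main results concern light-tailed logit functions, a class defined in **Section 2.1** by a growth condition and a regularity condition. It contains $\exp(z)$ and $\exp(z^2)$.

We first prove that, for a generic kernel, the limit exists at no positive time (**Theorem 1**). We then prove that, for a generic symmetric kernel, the limit exists uniformly on the whole time axis and does not depend on the light-tailed logit function (**Theorem 2**). Noise thus selects a canonical best-response path in generic potential games, and selects none in generic games. We also characterize the fixed logit functions for which the limit always exists (**Proposition 1**), and show that the failure can reach the long-run outcome (**Proposition 2**).

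The proofs use the fact that ties are resolved by a fast replicator equation. The link between replicator, logit, and best-response dynamics appears in Hofbauer et al. [11]. Fast dynamics on switching surfaces were studied by Guglielmi and Hairer [12]. **Theorem 1** rests on the outward spiral of the rock-paper-scissors game [13], whose phase remembers the regularization as in [10]. The new steps are to force the solution into such a spiral, stably under all small continuous perturbations, and to insert this mechanism near any kernel. The paths used for **Theorem 2** resemble those of Kraut and Bovier [14] and Pesme and Flammarion [15], who assume definiteness or convexity. We avoid such assumptions by showing that, generically, an invasion does not end at a saddle. This uses comparison in a quadratic cone, a technique known from Smith [16].

**Section 2** formulates the problem and states the main results. **Section 3** applies them to equilibrium selection and to the rational logit dynamic. **Section 4** concludes. **Appendix** contains the remaining proofs.

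## 2 Formulation and Analysis

### 2.1 Generalized Logit Dynamic

Let $\Omega=[0,1]$ and write $\langle g,\mu\rangle=\int_\Omega g\,d\mu$. Weak convergence of probability measures is metrized by $\operatorname{dist}(\mu,\mu')=\sup\langle g,\mu-\mu'\rangle$, where the supremum is over 1-Lipschitz functions $g$. We fix an arbitrary probability measure $\mu_0$ as the initial condition. The sets of kernels constructed below may depend on it. The utility has the standard form

$$U(x;\mu)=U_f(x;\mu)=\int_\Omega f(x,y)\,\mu(dy).\tag{3}$$

The space of strictly positive continuous kernels $f$ with the supremum norm is denoted by $\mathfrak K=\mathfrak K^0$. For $0<\alpha<1$, $\mathfrak K^\alpha$ consists of the positive kernels in the closure of the Lipschitz functions in the Hölder space $C^\alpha(\Omega^2)$, with the Hölder norm. The symmetric kernels in $\mathfrak K$ form $\mathfrak K_{\rm sym}$. These are Baire spaces. A property is *generic* if it holds on a countable intersection of open dense sets. Positivity is no restriction for the classical logit dynamic, which is unchanged when a constant is added to $f$.

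For a positive, locally Lipschitz $\phi_\eta$ on $(0,\infty)$, equation (1) has a unique global solution $\mu_\eta$ by the Picard–Lindelöf theorem, as in [2,6]. We often omit $\eta$ and abbreviate $U(\cdot;\mu(t))$ as $U$. In the time variable $s=e^t-1$, the equation reads

$$e^t\mu(t)=\mu_0+\int_0^s\nu\,ds'.\tag{4}$$

We call a family $(\phi_\eta)_{0<\eta\le1}$ *light-tailed* if $\phi_\eta(u)$ and

$$\beta_\eta(u)=\frac{\partial}{\partial u}\log\phi_\eta(u)\tag{5}$$

are positive and jointly continuous in $(\eta,u)$, and the following hold on each compact subinterval of $(0,\infty)$:

- $\beta_\eta\to\infty$ uniformly as $\eta\to+0$;
- the functions $\log\beta_\eta$ are equicontinuous.

Examples are $\exp((u/\eta)^a)$ with any $a>0$, and $u^{1/\eta}$. For a light-tailed family, $\mu_\eta(t)$ is jointly continuous in $(\eta,t)$.

The following lemma is our basic tool. The symbol $o(1)$ refers to $\eta\to+0$ with the kernel and the family fixed.

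***Lemma 1***

*Let $f\in\mathfrak K$ and let the family be light-tailed. Let $w\ge0$ be a nonzero step function with finitely many steps, each of positive length. Set $\nu_w=w\nu/\langle w,\nu\rangle$, and let $M_w(t)$ be the maximum of $U$ on the support of $w$. For small $\eta$, the equation $\phi_\eta(h_w)=\int_\Omega w\phi_\eta(U)dx$ defines a function $h_w(t)$. Uniformly in $t\ge0$, for each $\delta>0$ and each bounded Borel function $\chi$,*

$$h_w=M_w+o(1),\qquad \nu_w(\{U\le M_w-\delta\})=o(1),\tag{6}$$

$$\frac{dh_w}{dt}+h_w=\langle U(\cdot;\nu),\nu_w\rangle+o(1),\tag{7}$$

$$\frac{d}{dt}\langle\chi,\nu\rangle=\beta_\eta(\max U)\left\{\operatorname{Cov}_\nu\big(\chi,U(\cdot;\nu)\big)+o(1)\right\}.\tag{8}$$

*Proof.* The functions $U$ are equicontinuous in $x$ and take values in $[\min f,\max f]$. Hence the integral of $w$ over $\{U\ge M_w-\delta/2\}$ has a positive lower bound independent of $t$ and $\eta$. Moreover, $\phi_\eta(u+\delta/2)/\phi_\eta(u)\to\infty$ locally uniformly. For small $\delta$, these two facts give the concentration in (6), as well as $\phi_\eta(M_w-\delta)<\int w\phi_\eta(U)dx<\phi_\eta(M_w+\delta)$ for small $\eta$. This proves (6).

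Since $\partial_tU=U(\cdot;\nu)-U$, differentiation yields

$$\frac{dh_w}{dt}=\left\langle\frac{\beta_\eta(U)}{\beta_\eta(h_w)}\big(U(\cdot;\nu)-U\big),\nu_w\right\rangle,\qquad \frac{d}{dt}\langle\chi,\nu\rangle=\operatorname{Cov}_\nu\big(\chi,\beta_\eta(U)(U(\cdot;\nu)-U)\big).$$

By equicontinuity of $\log\beta_\eta$ and (6), the ratio $\beta_\eta(U)/\beta_\eta(h_w)$ is bounded and tends to 1 in $\nu_w$-probability. This gives (7). The same argument with $w=1$ gives (8). □

The paths $\mu_\eta$ are equi-Lipschitz in time, so every sequence $\eta\to+0$ has a subsequence along which they converge locally uniformly. Passing to a weak limit of $\nu(t,dx)dt$ and using (6) shows that each limit is a *best-response path*. This means that it satisfies (4) with $\nu$ carried by the maximizers of $U$ at almost every time.

### 2.2 Non-existence of the Vanishing-Noise Limit

We first determine how far the convergence result of [6] extends. A function $\phi$ is *regularly varying* with index $b$ if $\phi(uz)/\phi(z)\to u^b$ as $z\to\infty$ for every $u>0$.

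***Proposition 1***

*Let $\phi$ be positive, nondecreasing, and locally Lipschitz on $(0,\infty)$, and set $\phi_\eta(u)=\phi(u/\eta)$. Then $\mu_\eta(t)$ converges weakly as $\eta\to+0$ for all $f\in\mathfrak K$ and $t>0$ if and only if $\phi$ is regularly varying with some index $b\in[0,\infty)$. In that case, the limit solves (1) with the logit function $u^b$.*

The proof is in **Appendix**. This confirms the conjecture of [6] in the regularly varying case, where only the index matters. The counterexamples behind **Proposition 1** for rapidly growing $\phi$ are degenerate, since they use an exact tie between two actions. The following theorem, our main contribution, shows that non-existence is in fact the rule.

***Theorem 1***

*For any $0<T_1<T_2<\infty$, there is an open set $\mathfrak O\subset\mathfrak K$ with the following properties.*

*(a) $\mathfrak O\cap\mathfrak K^\alpha$ is dense in $\mathfrak K^\alpha$ for every $\alpha\in[0,1)$.*

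*(b) For every $f\in\mathfrak O$, every light-tailed family, and every $t\in[T_1,T_2]$, the measure $\mu_\eta(t)$ has no weak limit as $\eta\to+0$.*

*Consequently, for each $\alpha\in[0,1)$ and a generic $f\in\mathfrak K^\alpha$, no light-tailed family has a vanishing-noise limit at any time $t>0$.*

See **Appendix** for the proof. Since $\mathfrak O$ is open in the supremum norm, the polynomial kernels in $\mathfrak O$ are dense in $\mathfrak K$. The failure is therefore not caused by roughness. It also follows that the best-response path from $\mu_0$ is non-unique for an open dense set of kernels.

The restriction $\alpha<1$ is sharp. For every kernel close to $f(x,y)=1+x$ in the Lipschitz norm, $U$ is strictly increasing in $x$, and the limit is $e^{-t}\mu_0+(1-e^{-t})\delta_1$.

The mechanism is as follows. Three actions coexist in a stable tie. A fourth catches up and abruptly replaces one of them. The new triple is an unstable rock-paper-scissors game, so the utilities spiral away from the tie. The initial radius of the spiral vanishes with $\eta$. The number of turns is thus continuous in $\eta$ and tends to infinity, and the phase takes every value again and again. Three further actions record this phase in the population.

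### 2.3 Potential Games

A symmetric kernel defines a potential game with the potential $\frac12\iint f\,d\mu\,d\mu$. Here the generic behavior is the opposite. No concavity of the potential is assumed.

***Theorem 2***

*For a generic $f\in\mathfrak K_{\rm sym}$, there is a best-response path $\mu^*$ such that every light-tailed family satisfies*

$$\lim_{\eta\to+0}\ \sup_{t\ge0}\operatorname{dist}\big(\mu_\eta(t),\mu^*(t)\big)=0.\tag{9}$$

*Moreover, $\mu^*(t)$ converges weakly to a Nash equilibrium as $t\to\infty$.*

See **Appendix** for the proof. Genericity cannot be dropped. The proof of **Proposition 1** gives a kernel $g(x)$ for which the classical logit dynamic has no limit, and the symmetric kernel $g(x)+g(y)$ defines the same dynamic.

## 3 Application

We first consider equilibrium selection. The oscillation in **Theorem 1** may be small, because it is produced by a small perturbation of an arbitrary kernel. On an open set of kernels, it moves the entire population.

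***Proposition 2***

*Let $B_1,B_2,B_3\subset\Omega$ be disjoint nonempty open intervals. There is a nonempty open subset of $\mathfrak K$ on which every light-tailed family satisfies*

$$\limsup_{\eta\to+0}\ \liminf_{t\to\infty}\mu_\eta(t,B_k)=1\quad\text{for each }k=1,2,3.\tag{10}$$

For such games, knowing the utility, the initial state, and an arbitrarily small upper bound on the noise is not enough to predict the outcome. The continuum of actions is not responsible for this. The proof in **Appendix** also applies to an open set of $8\times8$ matrix games started from the uniform distribution.

We next consider the rational logit dynamic with both parameters $(\kappa,\eta)\ne(0,0)$, where $\eta=0$ means the limit equation of [6]. Its logit function is determined, up to an irrelevant factor, by

$$\beta(u)=\left(\kappa^2u^2+\eta^2\right)^{-1/2},\qquad\text{so that}\quad\left|\frac{d}{du}\log\beta(u)\right|\le\frac1u.\tag{11}$$

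Hence every continuous curve of such parameters that tends to $(0,0)$ defines a light-tailed family. By **Theorem 1**, for a generic kernel the solution converges along none of these curves. In particular, the limit found in [6] has itself no limit as $\kappa\to+0$. By **Theorem 2**, for a generic symmetric kernel the joint limit $(\kappa,\eta)\to(0,0)$ exists, because every sequence tending to the origin lies on such a curve.

## 4 Conclusion

We showed that the vanishing-noise limit of the rational logit dynamic owes its existence to the regular variation of its logit function. For light-tailed logit functions, including the classical one, the limit fails to exist for generic continuous kernels. It exists for generic symmetric kernels, where it is uniform in time and independent of the light-tailed family.

Some questions remain. Our generic results use the equicontinuity of $\log\beta_\eta$, which excludes irregular or doubly exponential logit functions. For those, we have only **Proposition 1**. Among Lipschitz kernels with the Lipschitz norm, existence and non-existence both occur on open sets, and we have no criterion separating them. It would also be of interest to know whether averaging over $\log\eta$ restores a limit in distribution.

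## Appendix

### *Proof of Proposition 1*

Suppose that $\phi$ is regularly varying with index $b$. By monotonicity, $\phi(u/\eta)/\phi(1/\eta)\to u^b$ locally uniformly. The right-hand side of (1) then converges in the variational norm, uniformly over probability measures, to a Lipschitz vector field. The Gronwall lemma gives the convergence, as in [6].

Conversely, suppose that the limit always exists. For a kernel $f(x,y)=g(x)$, the measure $\nu=\nu_\eta$ is independent of time and must converge by (4). Take $g(x)=1+x$. The densities $\psi_\eta$ of $\nu_\eta$ are nondecreasing, so their distribution functions are convex. Hence $\psi_\eta$ converges to a finite nondecreasing function $\psi$ at all but countably many points of $(0,1)$.

If $\psi\not\equiv0$, then $\phi(uz)/\phi(z)$ has a finite positive limit for a set of $u$ of positive measure. This implies regular variation by Karamata's characterization theorem [17, Theorem 1.4.1].

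If $\psi\equiv0$, then $\psi_\eta(1)\ge1$ gives $\phi(uz)/\phi(z)\to\infty$ for every $u>1$. Consider the complete space of continuous $g:\Omega\to[1,2]$ with $g(0)=g(1)=2$. The set of $g$ such that $\nu_\eta([0,1/3])>2/3$ for some $\eta<1/n$ is open. It is also dense. Indeed, replace $g$ by $\min\{g,2-\delta\min\{1,3x\}\}$, choose a small $\eta$ for which the inequality holds, and restore the value at 1 by a sufficiently thin spike of height $\delta$. The same holds for $[2/3,1]$. By the Baire theorem, some $g$ lies in all these sets. For this $g$, $\nu_\eta$ does not converge, which is a contradiction. □

### *A seven-action game*

For $K\ge1$, consider the following payoff matrix and initial utilities, indexed by $0,\dots,6$:

$$A=\begin{pmatrix}0&-5&1&-K&0&0&0\\17&0&-4&2&0&0&0\\1&2&0&-4&0&0&0\\K&-4&2&0&0&0&0\\18&1&-3&3&1&0&0\\2&3&1&-3&0&1&0\\K+1&-3&3&1&0&0&1\end{pmatrix},\qquad z=\begin{pmatrix}0\\0\\0\\-1\\-3\\-3\\-4\end{pmatrix}.\tag{12}$$

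Partition $\Omega$ into intervals $I_0,\dots,I_6$ of positive length, called cells, and set $\sigma_i=\nu(I_i)$. A weight $w$ that is constant on the cells is identified with a vector. Given $\gamma,\tau>0$ and a $C^1$ function $G(t)$, define

$$r=\frac{e^t-1}{\tau},\qquad v_w=\frac{e^th_w-G}{\gamma\tau},\qquad\lambda_w=\gamma\tau e^{-t}\beta_\eta(h_w).\tag{13}$$

A prime denotes $d/dr$, and $v_i$ corresponds to the indicator of $I_i$.

We say that $f\in\mathfrak K$ *$\varepsilon$-realizes* (12) up to $R\in[4,\infty]$ if the cells, $\gamma$, and $\tau$ can be chosen so that, for each light-tailed family and all small $\eta$, some $G$ gives

$$|v_i(0)-z_i|\le\varepsilon,\qquad|v_i'-(A\sigma)_i|\le\varepsilon\quad\text{for }0\le r\le R\text{ and all }i.\tag{14}$$

**Lemma 1** gives the following facts. In (F1) and (F3), $r$ ranges over a bounded interval.

**(F1)** We have $v_w=\max_{w_i>0}v_i+o(1)$ and $v_w'=\sum_iw_i\sigma_iv_i'/(w\cdot\sigma)+o(1)$.

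**(F2)** The ratio $(w\cdot\sigma)/(\tilde w\cdot\sigma)$ equals $\phi_\eta(h_w)/\phi_\eta(h_{\tilde w})$. Its logarithm therefore has the sign of $v_w-v_{\tilde w}$. For fixed $\delta>0$, the ratio is uniformly $o(1)$ wherever $v_w\le v_{\tilde w}-\delta(1+r)$.

**(F3)** Wherever this ratio lies in a fixed compact subset of $(0,\infty)$, we have $v_w-v_{\tilde w}=o(1)$, $\lambda_w/\lambda_{\tilde w}=1+o(1)$, and

$$\left(\log\frac{w\cdot\sigma}{\tilde w\cdot\sigma}\right)'=\lambda_w\big(v_w'-v_{\tilde w}'+o(1)\big).$$

The last formula follows by differentiating $\log\phi_\eta(h_w)-\log\phi_\eta(h_{\tilde w})$, since $dh_w/dt$ is bounded by (7).

***Lemma 2***

*There are absolute constants $K$ and $\varepsilon>0$ with the following property. Suppose that $f$ $\varepsilon$-realizes (12) up to $R$. For each light-tailed family and each $l\in\{4,5,6\}$, there is a sequence $\eta\to+0$ along which, uniformly for $4\le r\le R$,*

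$$\sigma_l=1-o(1),\qquad v_l-v_i\ge\frac{r-4}{2}\quad(i\ne l).\tag{15}$$

*Proof.* We choose $K$ large, then $\varepsilon$ small, and finally $\eta$ small. The constants in $O(\cdot)$ are absolute.

*Step 1: reduction to three groups.* Set $r_1=3-\sqrt\varepsilon$. For $k=1,2,3$, row $k+3$ minus row $k$ has entries at most 1, and equals 1 in the first four columns. Thus $v_{k+3}-v_k\le r-3+8\varepsilon$ on $[0,r_1]$. By (F2), the cells $4,5,6$ have mass $o(1)$ on this interval, and consequently

$$v_{k+3}-v_k=r-3+O(\varepsilon).\tag{16}$$

Until Step 5, we work on $[0,r_1]$. Merge the cells 0 and 3 by setting

$$q=\frac{(\sigma_1,\sigma_2,\sigma_0+\sigma_3)}{\sigma_0+\sigma_1+\sigma_2+\sigma_3},\qquad\theta=\frac{\sigma_3}{\sigma_0+\sigma_3},\qquad y=(v_1,v_2,v_{03}),$$

where $v_{03}$ corresponds to the indicator of $I_0\cup I_3$. The terms containing $K$ cancel in $(1-\theta)(A\sigma)_0+\theta(A\sigma)_3$. Hence (14) and (F1) give

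$$y'=\big((1-\theta)A^-+\theta A^+\big)q+O(\varepsilon),\qquad(v_3-v_0)'=q_1+q_2+Kq_3+O(\varepsilon),\tag{17}$$

$$A^-=\begin{pmatrix}0&-4&17\\2&0&1\\-5&1&0\end{pmatrix},\qquad A^+=\begin{pmatrix}0&-4&2\\2&0&-4\\-4&2&0\end{pmatrix}.$$

*Step 2: contraction, expansion, and rotation.* Set $q^-=(2,19,5)/26$ and $q^+=(1,1,1)/3$. Both $A^-q^-$ and $A^+q^+$ are constant vectors. Let $D=\operatorname{diag}(1/3,1,1)$, and let $\hat q$ be $Dq$ normalized to have sum one. The matrices $A^-D^{-1}$ and $A^+$ have zero diagonals. Their $(i,j)$ and $(j,i)$ entries, $i\ne j$, add up to $2$ and $-2$, respectively. It follows that

$$(\hat q-\hat q^-)\cdot A^-q\le-\tfrac13|\hat q-\hat q^-|^2,\qquad(q-q^+)\cdot A^+q=|q-q^+|^2.\tag{18}$$

Let $\omega=e^{2\pi\mathrm i/3}$, $Y=\sum_ky_k\omega^k$, and $Q=\sum_kq_k\omega^k$. By (F2), the coordinates of $y$ and $q$ are ordered in the same way. Hence $Y$ and $Q$ lie in a common sector of angle $\pi/3$, and they vanish only together. A direct calculation gives $\sum_k(A^+q)_k\omega^k=(1+3\sqrt3\,\mathrm i)Q$, and the sector condition implies

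$$\operatorname{Im}\big((1+3\sqrt3\,\mathrm i)Q\overline Y\big)\ge\sqrt3\,|Q||Y|.\tag{19}$$

Define the relative entropies

$$H^-(q)=\sum_k\hat q_k^-\log(\hat q_k^-/\hat q_k),\qquad H^+(q)=\sum_kq_k^+\log(q_k^+/q_k).$$

Their sublevel sets are compact in the open simplex. On such sets, (F3) yields, with a common $\lambda(r)>0$,

$$(H^-)'=\lambda\big((\hat q-\hat q^-)\cdot y'+o(1)\big),\qquad(H^+)'=\lambda\big((q-q^+)\cdot y'+o(1)\big).\tag{20}$$

Set $b=H^+(q^-)/2$. Choose $a>0$ so small that $H^+>b$ and $q_2>q_3>q_1$ on $N=\{H^-\le2a\}$. By (17)–(19), there are absolute constants $c,\theta_0\in(0,1/2)$ such that, for small $\varepsilon$,

$$(\hat q-\hat q^-)\cdot y'\le-c\quad\text{if }\theta\le\theta_0\text{ and }H^-\ge a,\tag{21}$$

$$(q-q^+)\cdot y'\ge c\ \text{ and }\ (\arg Y)'\ge\frac{c}{|Y|}\quad\text{if }\theta\ge1-\theta_0\text{ and }H^+\ge b.\tag{22}$$

*Step 3: action 3 replaces action 0.* Initially $v_3-v_0=-1+O(\varepsilon)$, and $3/4\le(v_3-v_0)'\le2K$ by (17). Thus $\theta=o(1)$ for $r\le1/(4K)$, and $\theta=1-o(1)$ for $r\ge3/2$. By (F3), $\theta'>0$ whenever $\theta\in[\theta_0,1-\theta_0]$. There are therefore unique times $r_-<r_+$ in $(1/(4K),3/2)$ at which $\theta$ equals $\theta_0$ and $1-\theta_0$. They depend continuously on $\eta$.

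For $w=(1,1/3,1,1,0,0,0)$, set $V^-=v_w-\hat q^-\cdot y$. By (F1),

$$V^-\ge-o(1),\qquad V^-(0)\le2\varepsilon+o(1),\qquad(V^-)'=(\hat q-\hat q^-)\cdot y'+o(1).$$

If $\varepsilon<c/(8K)$, then (21) forces $H^-<a$ at some time in $[0,1/(4K)]$. By (20) and (21), $H^-$ cannot cross the level $a$ upward before $r_-$. Hence $H^-\le a$ at $r_-$.

On $[r_-,r_+]$, as long as $q\in N$, (17), (20), and (F3) give

$$|(H^-)'|\le C\lambda,\qquad\left(\log\frac\theta{1-\theta}\right)'\ge\frac{K\lambda}{C}$$

with an absolute constant $C$. So $H^-$ changes by at most $2C^2K^{-1}\log(1/\theta_0)$. We fix $K$ so that this is less than $a$. Then $q(r_+)\in N$, and in particular $H^+>b$ at $r_+$. By (20) and (22), $H^+\ge b$ throughout $[r_+,r_1]$. Thus (22) holds on this whole interval.

*Step 4: the phase diverges.* Since $q(r_+)\in N$, (F3) gives $|Y(r_+)|=o(1)$, and $Y(r_+)$ lies in a fixed sector of angle $\pi/3$. Fix a branch of the argument on that sector and continue it along $[r_+,r_1]$, where $Y\ne0$. Call the final value $\Theta(\eta)$. The function $Y$ does not involve $G$ and is jointly continuous in $(r,\eta)$. Hence $\Theta$ is continuous for small $\eta$. Since $|Y'|\le C$ and $r_1-r_+\ge1.4$, (22) gives

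$$\Theta(\eta)\ge\int_0^1\frac{c\,dr}{o(1)+Cr}-O(1)\longrightarrow\infty.\tag{23}$$

Let $k=l-3$. By the intermediate value theorem, there is a sequence $\eta\to+0$ along which $Y(r_1)$ is a positive multiple of $\omega^k$. We restrict attention to this sequence. At $r_1$, the coordinate $y_k$ is then the largest, and the other two are equal.

For $w=(1,1,1,1,0,0,0)$, set $V^+=v_w-q^+\cdot y$. By (F1) and (22), $V^+=\max_jy_j-q^+\cdot y+o(1)$ and $(V^+)'\ge c-o(1)$ on $[r_+,r_1]$. Thus $V^+(r_1)\ge c$. We also have $v_3-v_0\ge1$ at $r_1$. It follows that

$$v_k(r_1)\ge v_i(r_1)+c\quad\text{for }i\in\{0,1,2,3\}\setminus\{k\}.\tag{24}$$

*Step 5: the phase is recorded.* All $v_i'$ are $O(K)$. If $K\sqrt\varepsilon$ is small, then (16) and (24) show that every $v_i$ with $i\ne k,l$ stays below $v_k-c/2$ on $[3-\sqrt\varepsilon,3+\sqrt\varepsilon]$. There, $\sigma_k+\sigma_l=1-o(1)$, and so $(v_l-v_k)'=1+O(\varepsilon)$. At $r=3+\sqrt\varepsilon$, $v_l$ therefore leads all the other $v_i$ by at least $\sqrt\varepsilon/2$.

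As long as the lead is at least $\sqrt\varepsilon(1+r)/20$, (F2) gives $\sigma_l=1-o(1)$, and (14) gives $(v_l-v_i)'\ge1/2$ for $i\neq l$. This condition therefore persists up to $R$, and (15) follows. □

### *Proof of Theorem 1*

Let $\mathfrak O$ be the interior of the set of kernels satisfying (b). It suffices to approximate each positive Lipschitz kernel $f$ in $C^\alpha$ by Lipschitz kernels in $\mathfrak O$. We use that a function with supremum norm $O(\delta)$ and Lipschitz constant $O(1)$ has $C^\alpha$ norm $O(\delta^{1-\alpha})$.

*Step 1: construction.* Let $x_*$ maximize $U_f(\cdot;\mu_0)$. Let $T_\delta$ move each point toward $x_*$ by the distance $\min\{\delta,|x-x_*|\}$. The kernels $f(T_\delta x,y)$ converge to $f$ in $C^\alpha$ as $\delta\to0$, and $x_*$ remains a maximizer. We may therefore assume that $f(x,\cdot)=f(x_*,\cdot)$ for all $x$ in an interval $J$ of positive length.

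Take $K,\varepsilon$ from **Lemma 2**. For a small $\gamma>0$, set

$$C_1=4+7\max_{i,j}|A_{ij}|,\qquad R=20+9C_1e^{T_2},\qquad\tau=\frac{\gamma}{2R\|f\|_\infty}.$$

We require $C_1\tau\le\varepsilon/2$ and $R\tau\le T_1$. Divide $J$ into $\lceil1/\tau\rceil$ equal intervals. The interior of one of them has $\mu_0$-mass at most $\tau$. Divide that interval into seven equal parts. Let $\zeta_i$ be the tent function on the $i$th part, with peak value 1 at its midpoint $x_i$. Choose the cells so that $\{\zeta_i>0\}\subset I_i$. Define

$$c_i=\tau z_i-\sum_jA_{ij}\langle\zeta_j,\mu_0\rangle,\qquad P_i=c_i+\sum_jA_{ij}\zeta_j,$$

$$g(x,y)=f(x,y)+\gamma\sum_i\zeta_i(x)\big(C_1+P_i(y)\big).\tag{25}$$

Then $|c_i|\le C_1\tau$, $C_1+P_i\ge1$, and $\langle P_i,\mu_0\rangle=\tau z_i$. The tents have width comparable to $\gamma$. Thus $g-f$ has supremum norm $O(\gamma)$ and Lipschitz constant $O(1)$, and $g\to f$ in $C^\alpha$ as $\gamma\to0$. We fix $\gamma$ and show that every $\tilde g$ sufficiently close to $g$ in the supremum norm satisfies (b).

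*Step 2: realization.* Consider the dynamic with kernel $\tilde g$. For $r\le R$, (4) gives

$$U_f(x;\mu)\le U_f(x_*;\mu)+R\tau\|f\|_\infty=U_f(x_*;\mu)+\gamma/2,$$

while $U_f(x;\mu)=U_f(x_*;\mu)$ on $J$. Hence

$$U_g(x_i;\mu)-U_g(x;\mu)\ge\frac\gamma2\big(1-\zeta_i(x)\big)\quad\text{for }x\in I_i.\tag{26}$$

By (6), the conditional law of $\nu$ on $I_i$ is carried, up to mass $o(1)$, by a neighborhood of $x_i$ that shrinks with $\|\tilde g-g\|_\infty$. Take $G=e^t(U_f(x_*;\mu)+\gamma C_1)$, so that $e^{-t}dG/dt=U_f(x_*;\nu)+\gamma C_1$. By (6) and (7),

$$v_i\approx e^t\langle P_i,\mu\rangle/\tau,\qquad v_i'\approx\langle P_i,\nu\rangle\approx(A\sigma)_i+c_i\qquad(0\le r\le R).\tag{27}$$

Here each error is bounded by $o(1)$ plus a quantity that is independent of the family and vanishes with $\|\tilde g-g\|_\infty$. Therefore every $\tilde g$ near $g$ $\varepsilon$-realizes (12) up to $R$.

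*Step 3: persistence up to $T_2$.* Follow the sequence given by **Lemma 2** for $l$. For $i\ne l$, set $L_i=e^t\langle P_l-P_i,\mu\rangle/\tau$. By (15) and (27), $L_i\ge R/3$ at $r=R$.

While all $L_i\ge1$ and $t\le T_2$, every $x$ in the support of a tent $\zeta_i$ with $i\ne l$ satisfies

$$U_g(x;\mu)\le U_g(x_i;\mu)\le U_g(x_l;\mu)-\gamma\tau e^{-T_2}.$$

If $\|\tilde g-g\|_\infty<\gamma\tau e^{-T_2}/4$, then (6) gives $\langle\zeta_i,\nu\rangle=o(1)$ for $i\ne l$. Since $A_{ll}>A_{il}$, we obtain

$$\frac{dL_i}{ds}=\frac{\langle P_l-P_i,\nu\rangle}{\tau}\ge-2C_1-o(1).$$

By the choice of $R$, all $L_i$ stay above 1 until $T_2$.

Now let $t\in[T_1,T_2]$, so that $s\ge R\tau$. By (4),

$$e^t\langle\zeta_4,\mu_\eta(t)\rangle-\langle\zeta_4,\mu_0\rangle=\int_0^s\langle\zeta_4,\nu\rangle\,ds'.$$

Along the sequence for $l=4$, this is eventually at least $(R-4)\tau/2\ge8\tau$. Along the sequence for $l=5$, it is at most $4\tau+o(1)$. Thus $\mu_\eta(t)$ has no weak limit, and $g\in\mathfrak O$.

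The last assertion follows by intersecting the sets obtained for $[T_1,T_2]=[1/n,n]$, $n\ge2$. □

### *Proof of Proposition 2*

Use (25) with $f\equiv1$, $\gamma=1$, and $C_1\tau\le\varepsilon/2$. Place the tents so that they have disjoint supports, $\langle\zeta_i,\mu_0\rangle\le\tau$, and $\zeta_{k+3}$ is supported in $B_k$. Now (26) holds for all times. Thus every kernel near $g$ $\varepsilon$-realizes (12) up to $R=\infty$. Along the sequence for $l=k+3$, (6), (15), and (26) give $\nu(B_k)=1-o(1)$ uniformly for $r\ge4$. Equation (10) follows from (4). □

For the matrix games mentioned in **Section 3**, add to $A$ an eighth column with entries $8z_i-\sum_jA_{ij}$. Add a constant eighth row below all other entries, and then add a constant to make the matrix positive. Put the new, strictly dominated action in the cell $I_0$, and take $\gamma=\tau=1$. Every nearby matrix then satisfies (14) with $R=\infty$ from the uniform initial state. The proofs of **Lemmas 1 and 2** are unchanged when $dx$ is the counting measure.

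### *Finite potential games*

From now on, $A$ denotes a symmetric $n\times n$ matrix. Consider the replicator equation on the simplex:

$$\dot\sigma_i=\sigma_i\rho_i(\sigma),\qquad\rho_i(\sigma)=(A\sigma)_i-\sigma\cdot A\sigma.\tag{28}$$

For a nonempty set $S$ of actions, let $E_S$ be the space of vectors supported in $S$ with sum zero. We call $A$ *nondegenerate* if, for every $S$:

- the quadratic form of $A$ is nondegenerate on $E_S$;
- the unique vector $p$ supported in $S$ with sum one and equal payoffs on $S$ has $\rho_j(p)\ne0$ for all $j\notin S$.

These conditions say that certain polynomials do not vanish, and they hold for $A=-I$. They therefore define an open dense set.

We recall standard facts about (28) for nondegenerate $A$ [18]. There are finitely many rest points, and all are hyperbolic. At a rest point $p$ with support $S$, the eigenvalues along $E_S$ have the signs of the form on $E_S$. The remaining eigenvalues are $\rho_j(p)$, $j\notin S$. The function $\sigma\cdot A\sigma$ strictly increases on nonconstant orbits, and every orbit converges.

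Thus $p$ is a *sink of the face* $F\supset S$ if the form is negative definite on $E_S$ and $\rho_j(p)<0$ on $F\setminus S$. Suppose instead that the form is negative definite on $E_S$ and $\rho_j(p)>0$. Then exactly one orbit leaves $p$ in the face $S\cup\{j\}$. We denote its limit by $p*j$. We call a nondegenerate $A$ *regular* if every such $p*j$ is a sink of the face $S\cup\{j\}$.

***Lemma 3***

*Regular matrices form an open dense subset of the symmetric matrices. Near a regular matrix, the support of $p*j$ depends only on $j$ and the support of $p$.*

*Proof.* Near a nondegenerate matrix, the supports of the rest points and the signs of their eigenvalues are constant. Unstable manifolds vary continuously, and entering the basin of a sink is an open condition. This gives openness and the last assertion. For density, it suffices to treat the finitely many pairs $(p,j)$ one at a time.

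Let $F=S\cup\{j\}$ and vary $A_{jj}$ in a small interval. This changes neither $p$ nor $\rho_j(p)$. Let $S'$ be the support of $p*j$. The orbit lies in the interior of the face $F$, so $\rho_i(p*j)<0$ on $F\setminus S'$. If $p*j$ is not a sink, there is therefore a vector $\xi\in E_{S'}$ with $\xi\cdot A\xi>0$. We show that, for each $S'$, this occurs for at most one value of $A_{jj}$.

Suppose that it occurs for $A_{jj}$ and for $A_{jj}+\delta$ with $\delta>0$. Let $\sigma$ and $\tilde\sigma$ be the two orbits. The form $B(X,X')=X\cdot AX'$ on $E_F$ is negative definite on the hyperplane $E_S$, and $B(\xi,\xi)>0$. Hence $j\in S'$, and $B$ is nondegenerate with exactly one positive direction. It satisfies the reverse Cauchy–Schwarz inequality

$$B(X,X')^2\ge B(X,X)B(X',X')\quad\text{whenever }B(X',X')>0.\tag{29}$$

Let $\ell_i=\log(\tilde\sigma_i/\sigma_i)$ for $i\in F$. Define $X(t),Z\in E_F$ by

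$$B(X,X')=\ell\cdot X',\qquad B(Z,X')=X'_j\qquad\text{for all }X'\in E_F.$$

The vector $Z$ is nonzero and $B$-orthogonal to $E_S$, so $B(Z,Z)=Z_j>0$. Equation (28) gives $\dot X=\tilde\sigma-\sigma+\delta\tilde\sigma_jZ$. Consequently,

$$\frac12\frac{d}{dt}B(X,X)=\ell\cdot(\tilde\sigma-\sigma)+\delta\tilde\sigma_jX_j\ge\delta\tilde\sigma_jX_j.\tag{30}$$

As $t\to-\infty$, both orbits tend to $p$ exponentially. Thus $\sigma_j$ and $\tilde\sigma_j$ are asymptotic to positive multiples of $e^{\rho_j(p)t}$. After shifting time in one orbit, $\ell$ tends to the $j$th unit vector, and so $X\to Z$.

As long as $X_j>0$, (30) gives $B(X,X)\ge Z_j$. Then (29) with $X'=Z$ gives $X_j\ge Z_j$. By continuity, $X_j\ge Z_j$ for all times. Since $\tilde\sigma_j$ has a positive limit, (30) implies $B(X,X)\to\infty$ as $t\to\infty$. However, $B(X,\xi)=\ell\cdot\xi$ stays bounded, because both limits have support $S'$. This contradicts (29). □

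Let $z$ be a vector of initial utilities. An *itinerary* for $(A,z)$ consists of times $0=s_0<\dots<s_L<s_{L+1}=\infty$, rest points $p^l$ with supports $S_l$, and actions $j_l$, subject to the conditions below. Let $m(0)=0$ and $dm/ds=p^l$ on $(s_l,s_{l+1})$. Set $u(s)=z+Am(s)$, $S_{-1}=\emptyset$, and $F_l=S_{l-1}\cup\{j_l\}$. We require:

1. The set of maximal coordinates of $u(s)$ is $F_l$ at $s_l$, and is $S_l$ on $(s_l,s_{l+1})$.
2. Each $p^l$ is a sink of $F_l$. For $l\ge1$, $\rho_{j_l}(p^{l-1})>0$ and $p^l=p^{l-1}*j_l$.
3. The point $p^L$ is a sink of the whole simplex.

***Lemma 4***

*Let $A$ be symmetric, $z\in\mathbb R^n$, and $\delta>0$. There is a finite set of actions, a map $\iota$ from it onto $\{1,\dots,n\}$, and a pair $(\hat A,\hat z)$ with $\hat A$ symmetric that has an itinerary and satisfies*

$$|\hat A_{kk'}-A_{\iota(k)\iota(k')}|<\delta,\qquad|\hat z_k-z_{\iota(k)}|<\delta.$$

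*Proof.* By **Lemma 3**, we may assume that $A$ is regular and that $z$ has a unique maximal coordinate $j_0$. Start with $(\hat A,\hat z)=(A,z)$, and let $p^0$ be the vertex $j_0$. We call $\iota(k)$ the type of $k$.

During the construction, each type has one current action. The matrix of the current actions stays in a neighborhood of $A$ given by **Lemma 3**. Every other action is retired. Its row is smaller than that of its replacement by a positive constant, and its utility is already smaller. It can never become maximal again.

Suppose that the construction has reached $s_l$, with $p^l$ a sink of $F_l$. Continue with $dm/ds=p^l$. The actions in $F_l\setminus S_l$ fall behind at once. If no current action has $\rho_j(p^l)>0$, condition 3 holds and we stop.

Otherwise, let $\bar s>s_l$ be the first time at which an action outside $S_l$ catches up, and let $j$ be one such action. Retire $j$ and add a replacement $\hat j$ of the same type. For a small $b>0$ and all existing actions $k$, set

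$$\hat A_{\hat jk}=\hat A_{k\hat j}=\hat A_{jk}+b,\qquad\hat A_{\hat j\hat j}=\hat A_{jj}+2b,\qquad\hat z_{\hat j}=\hat z_j-b\,\frac{s_l+\bar s}{2}.$$

Row $\hat j$ is row $j$ plus $b$, and earlier constant differences between rows are preserved. Moreover, $u_{\hat j}(s)-u_j(s)=b(s-(s_l+\bar s)/2)$. Hence the past is unaffected, and $\hat j$ catches up alone at a time $s_{l+1}\in((s_l+\bar s)/2,\bar s)$. Set $j_{l+1}=\hat j$ and $p^{l+1}=p^l*\hat j$. This is a sink of $F_{l+1}$ by regularity.

By **Lemma 3**, the types in the supports change as they do under invasions for the fixed matrix $A$. Each such invasion strictly increases $p\cdot Ap$. The construction thus stops within $2^n$ steps, and the total perturbation can be made arbitrarily small. □

### *Proof of Theorem 2*

Call $g\in\mathfrak K_{\rm sym}$ *stable* if there is a path $\mu^g$, convergent as $t\to\infty$, with the following property. For each $\varepsilon>0$, there is an open neighborhood $\mathcal N(g,\varepsilon)$ of $g$ on which every light-tailed family satisfies

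$$\limsup_{\eta\to+0}\ \sup_{t\ge0}\operatorname{dist}\big(\mu_\eta(t),\mu^g(t)\big)\le\varepsilon.\tag{31}$$

We show that stable kernels are dense in $\mathfrak K_{\rm sym}$.

*Step 1: construction.* Let $f\in\mathfrak K_{\rm sym}$ and let $\delta>0$ be small. Divide $\Omega$ into $n$ equal intervals with midpoints $\bar x_i$. Apply **Lemma 4** to $A_{ij}=f(\bar x_i,\bar x_j)$ and $z_i=U_f(\bar x_i;\mu_0)$. Assign distinct nodes $x_k$ to the resulting actions, such that $x_k$ lies in the interval $\iota(k)$ and is not an atom of $\mu_0$.

Let $(\chi_k)$ be the piecewise linear partition of unity for these nodes, constant beyond the extreme nodes. Let $\psi:\Omega\to[0,1]$ be continuous, vanish exactly at the nodes, and satisfy $\langle\psi,\mu_0\rangle\ge1/2$. Define

$$b_k=\frac{\sum_{k'}\hat A_{kk'}\langle\chi_{k'},\mu_0\rangle-\hat z_k+5\delta}{\langle\psi,\mu_0\rangle},\qquad b=\sum_kb_k\chi_k,$$

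$$g(x,y)=\sum_{k,k'}\hat A_{kk'}\chi_k(x)\chi_{k'}(y)-\psi(x)b(y)-b(x)\psi(y).$$

For large $n$, we have $\delta\le b_k\le18\delta$ and $\|g-f\|_\infty=O(\delta)$. The kernel $g$ is symmetric, with $g(x_k,x_{k'})=\hat A_{kk'}$ and $U_g(x_k;\mu_0)=\hat z_k-5\delta$. Moreover,

$$U_g(x;\mu)=\sum_k\chi_k(x)U_g(x_k;\mu)-\psi(x)\langle b,\mu\rangle.\tag{32}$$

Using the itinerary, define $\mu^g(t)=e^{-t}\big(\mu_0+\sum_km_k(s)\delta_{x_k}\big)$. This path converges as $t\to\infty$.

*Step 2: reduction to the replicator equation.* Suppose that (31) fails for some $\varepsilon$ in every neighborhood of $g$. Then there are kernels $g_N\to g$, light-tailed families, and noise levels $\eta_N$ whose solutions $\mu^N$ are at uniform distance more than $\varepsilon$ from $\mu^g$. Each $\eta_N$ can be taken as small as we wish. We may thus assume that the errors in **Lemma 1** for $w=1$ and $\chi=\chi_k$ vanish as $N\to\infty$, and that the factor $\Lambda_N(t)=\beta_{\eta_N}(\max U)$ in (8) tends to infinity uniformly. Below, $o(1)$ refers to $N\to\infty$.

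Set $\sigma_k^N=\langle\chi_k,\nu^N\rangle$. By (6) and (32), $\langle\psi,\nu^N\rangle\to0$ uniformly in time. Hence $\nu^N$ is uniformly close to $\sum_k\sigma_k^N\delta_{x_k}$, and (8) becomes

$$\frac{d\sigma_k^N}{dt}=\Lambda_N(t)\big(\sigma_k^N\rho_k(\sigma^N)+o(1)\big)\quad\text{uniformly in }t\ge0,\tag{33}$$

with $\rho$ computed from $\hat A$. We now use the time $s$ and pass to subsequences freely. We may assume that $\int_0^s\sigma^N$ converges locally uniformly to some $\tilde m(s)$. Put $\tilde u=\hat z+\hat A\tilde m$. By (4), (6), and (32),

$$\sigma_k^N\to0\ \text{ uniformly on compact sets where }\tilde u_k<\max_i\tilde u_i.\tag{34}$$

*Step 3: following the itinerary.* We prove by induction on $l$ that $\tilde m=m$ on $[0,s_l]$, and that $\sigma^N(a_N)\to p^l$ for some times $a_N\to s_l$. For $l=0$, this follows from (34).

Assume the claim for $l$. On any compact interval starting at $s_l$ on which the maximal coordinates of $\tilde u$ belong to $F_l$, (34) shows that $\sigma^N$ is $o(1)$-close to that face. This remains true slightly before $s_l$. The point $p^l$ is a hyperbolic sink of the face. By (33) and a local quadratic Lyapunov function, $\sigma^N\to p^l$ uniformly from $a_N$ to the end of the interval. Thus $d\tilde m/ds=p^l$ there.

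By condition 1 and continuation, $\tilde m=m$ up to $s_{l+1}$, and $\sigma^N\to p^l$ uniformly on $[a_N,s]$ for each $s<s_{l+1}$. If $l=L$, then $p^L$ is a sink of the whole simplex, and (33) gives uniform convergence on $[a_N,\infty)$.

Suppose that $l<L$, and write $j=j_{l+1}$. Choose a small closed ball around $p^l$ with three properties:

- in the ball, $(\hat A\sigma)_j>(\hat A\sigma)_i$ for $i\in S_l$;
- in the ball, $\sigma_i>0$ for $i\in S_l$;
- every backward orbit in the face $F_{l+1}$ that stays in the ball tends to $p^l$.

The last property is possible by hyperbolicity. Let $a_N'$ be the first time after $a_N$ at which $\sigma^N$ reaches the boundary of the ball. We already know that $\liminf a_N'\ge s_{l+1}$. If $a_N'\ge s>s_{l+1}$ along a subsequence, the first property gives $\tilde u_j(s)>\tilde u_i(s)$ for $i\in S_l$. Then (34) contradicts the second property. Hence $a_N'\to s_{l+1}$.

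Reparametrize $\sigma^N$ by the fast time $\int\Lambda_N\,dt$, with origin at $a_N'$. By (33) and (34), a subsequence converges locally uniformly to an entire orbit of (28) in the face $F_{l+1}$. This orbit stays in the ball for negative times and is on its boundary at time zero. It is therefore the unique orbit leaving $p^l$ in that face, and it tends to $p^{l+1}$. Bounded intervals of fast time have vanishing length in $s$. A diagonal choice now gives times tending to $s_{l+1}$ at which $\sigma^N\to p^{l+1}$. This completes the induction.

We have shown that $\tilde m=m$, and that $\sigma^N\to p^L$ uniformly for $s\ge s_L+1$. By (4), $\mu^N\to\mu^g$ uniformly on $[0,\infty)$. This contradiction proves that $g$ is stable.

*Step 4: conclusion.* The set

$$\bigcap_{n\ge1}\ \bigcup_{g\text{ stable}}\mathcal N(g,1/n)$$

is a countable intersection of open dense subsets of $\mathfrak K_{\rm sym}$. For a kernel in this set, (31) shows that $\mu_\eta$ is uniformly Cauchy as $\eta\to+0$, and that any two light-tailed families have the same limit $\mu^*$. This proves (9), and $\mu^*$ is a best-response path by **Section 2.1**.

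The path $\mu^*$ is a uniform limit of convergent paths $\mu^g$, so it converges to some $\mu_\infty$. Each point that does not maximize $U(\cdot;\mu_\infty)$ has an open neighborhood that eventually contains no best response. By (4), the mass of this neighborhood tends to zero. Hence $\mu_\infty$ is carried by its own best responses, and it is a Nash equilibrium. □
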